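# A Single-Estimate Proof of the Safety and Connectivity Certificates for Finite-Time Formation Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that reach a formation in finite time can still collide or lose communication links on the way. Purswani, Agarwal and Tiwari showed that their first-order protocol, with undirected range-limited links and positive semi-definite coupling, avoids collisions and keeps a chosen connected spanning graph whenever the planned clearance exceeds an explicit envelope. Their proof combines a tracking theorem, a separate theorem on projected disagreement dynamics, and a spectral comparison of graphs. This paper proves the same result, with the same hypotheses and constants, from one estimate. Both branches of the envelope bound the spread of the tracking errors about a center, which is either the origin or the mean error. One identity and one constant-coefficient integration treat both centers, and the certificate follows by examining the first time at which a constraint could fail.

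## I. Introduction

A team of mobile agents is often required to follow a formation that moves and changes shape [2]. Non-Lipschitz feedback can remove the tracking error by a known deadline [3]. Before that deadline, the error distorts the distances between agents, so it must be compared with the room that the plan leaves for collision avoidance and communication.

Finite-time formation and swarm protocols are studied in [4], [5], and controllers designed to enforce distance constraints in [6], [7]. Purswani, Agarwal and Tiwari [1] certify an unmodified tracking protocol by a test that can be run offline. Their main result is [1, Theorem 3], and theirs is the only earlier proof of it known to us.

This paper gives a shorter proof of that theorem from known tools. The quadratic energies, the power substitution and the first-exit argument all appear in [1], and the scalar inequality involved is standard in terminal sliding-mode control [8]. Subtracting the local vector field at the mean state is a device from synchronization theory, found in Lu and Chen [9] and Arcak [10, proof of Theorem 4]. The observation made here is that this device turns the tracking and disagreement estimates of [1] into the same calculation. The contributions are as follows.

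1. We obtain both branches of the envelope from one energy identity and one integration. The argument needs no projected dynamics, Kronecker products or eigenvalues of the switching graph.
2. We deduce [1, Theorem 3] under its original clearance conditions, for every Filippov solution, treating collisions and link losses in one step.

No result of [1] is used in the proofs.

## II. Background and Problem Definition

The model is that of [1]. Each of $n\ge2$ agents has a position $x_i\in\mathbb R^d$, a planned position $x_{d,i}(t)$ and a tracking error $\delta_i=x_i-x_{d,i}$. For $t\ge t_0$,

$$
\dot x_i=\dot x_{d,i}-\delta_i-\Phi_\beta(\delta_i)-\sum_{j\ne i}w_{ij}M(\delta_i-\delta_j), \tag{1}
$$

where $[\Phi_\beta(v)]_k=\operatorname{sign}(v_k)|v_k|^\beta$. Given a communication radius $R_c$ and parameters $\nu\ge1$, $\varepsilon_w>0$, the weights are

$$
w_{ij}=\begin{cases}(\|x_i-x_j\|^\nu+\varepsilon_w)^{-1},&\|x_i-x_j\|\le R_c\quad\text{(active link)},\\[2pt] 0,&\text{otherwise.}\end{cases} \tag{2}
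$$

All norms are Euclidean. The following hypotheses of [1] are in force throughout.

**Assumption 1.** The trajectories $x_{d,i}$ are $C^1$, $0<\beta<1$, and $M=M^{\mathsf T}\succeq0$ has least eigenvalue $\mu\ge0$. A connected undirected graph $\mathcal H$ on all $n$ agents is fixed, with edge set $\mathcal E_{\mathcal H}$. Its active edges have weight at least $\underline w>0$. The value $\underline w=(R_c^\nu+\varepsilon_w)^{-1}$ is always admissible.

Because (2) is discontinuous, solutions are understood in the sense of Filippov [11]. Such a solution is locally absolutely continuous and satisfies, for almost every $t$,

$$
\dot\delta_i=-\delta_i-\Phi_\beta(\delta_i)-\sum_{j\ne i}\widetilde w_{ij}M(\delta_i-\delta_j) \tag{3}
$$

for some effective weights with

$$
\widetilde w_{ij}=\widetilde w_{ji}\in[0,1/\varepsilon_w],\qquad \widetilde w_{ij}=w_{ij}\ \text{ if }\ \|x_i-x_j\|\ne R_c. \tag{4}
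$$

Indeed, near a given state only the links of length exactly $R_c$ can switch. Each of their finitely many on/off patterns defines a continuous vector field, so the Filippov set lies in the convex hull of the values of these fields at that state. Averaging the fields averages their weights, which gives (3) and (4).

Let $\lambda_2(L_{\mathcal H})$ be the second smallest eigenvalue of the unweighted Laplacian of $\mathcal H$. Its variational characterization [12], applied to each coordinate, reads

$$
\sum_{\{i,j\}\in\mathcal E_{\mathcal H}}\|e_i-e_j\|^2\ge\lambda_2(L_{\mathcal H})\sum_i\|e_i\|^2\qquad\text{whenever }\sum_i e_i=0. \tag{5}
$$

**Problem statement:** Show that, under the clearance conditions of [1],

(i) all distances between agents stay above a threshold $d_{\mathrm{safe}}$; and

(ii) all edges of $\mathcal H$ stay shorter than $R_c$.

## III. Tracking and Disagreement From One Estimate

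This section bounds the spread of the errors about a center $c(t)\in\mathbb R^d$,

$$
z_c=\Big(\sum_i\|\delta_i-c\|^2\Big)^{1/2}. \tag{6}
$$

For $c=0$ this is the norm $\|\boldsymbol\delta\|$ of the stacked tracking error. For $c=\bar\delta=\frac1n\sum_i\delta_i$ it is the norm $\|\boldsymbol\eta\|$ of the stacked disagreement, where $\eta_i=\delta_i-\bar\delta$. With $[\,\cdot\,]_+$ denoting the positive part, put

$$
\mathcal R(t)=\Big[\big(1+\|\boldsymbol\delta(t_0)\|^{1-\beta}\big)e^{-(1-\beta)(t-t_0)}-1\Big]_+^{1/(1-\beta)},\qquad
\gamma_{\mathcal H}=1+\mu\underline w\lambda_2(L_{\mathcal H}). \tag{7}
$$

**Lemma 1 (Decay about a center).** *Under Assumption 1, the following hold for every Filippov solution and every $\tau\ge t_0$.*

*(A) $\|\boldsymbol\delta(\tau)\|\le\mathcal R(\tau)$.*

*(B) If all edges of $\mathcal H$ are shorter than $R_c$ on $[t_0,\tau)$, then $\|\boldsymbol\eta(\tau)\|\le\|\boldsymbol\eta(t_0)\|e^{-\gamma_{\mathcal H}(\tau-t_0)}$.*

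*Proof.* Choose

$$
(c,a,b)=(0,1,1)\ \text{ for (A)},\qquad (c,a,b)=(\bar\delta,\gamma_{\mathcal H},0)\ \text{ for (B)},
$$

and write $e_i=\delta_i-c$ and $z=z_c$. Since either $c\equiv0$ or $\sum_ie_i=0$,

$$
\sum_i e_i^{\mathsf T}\big(\dot c+c+\Phi_\beta(c)\big)=0.
$$

Add this to $\frac12\frac{d}{dt}z^2=\sum_ie_i^{\mathsf T}(\dot\delta_i-\dot c)$, substitute (3), and pair the coupling terms $(i,j)$ and $(j,i)$. For almost every $t$,

$$
\frac12\frac{d}{dt}z^2=-z^2-\underbrace{\sum_i(\delta_i-c)^{\mathsf T}\big(\Phi_\beta(\delta_i)-\Phi_\beta(c)\big)}_{P}-\underbrace{\sum_{i<j}\widetilde w_{ij}(e_i-e_j)^{\mathsf T}M(e_i-e_j)}_{D}. \tag{8}
$$

Every summand of $P$ and $D$ is nonnegative, because $\Phi_\beta$ applies an increasing function to each coordinate and $M\succeq0$.

- In case (A), $P=\sum_{i,k}(\delta_{ik}^2)^{(1+\beta)/2}\ge z^{1+\beta}$, since a power with exponent in $(0,1)$ is subadditive.
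- In case (B), keeping only the edges of $\mathcal H$ and using (4) and (5) gives $D\ge\mu\underline w\lambda_2(L_{\mathcal H})z^2$.

In both cases, therefore,

$$
\frac12\frac{d}{dt}z^2\le-az^2-bz^{1+\beta}\qquad\text{a.e. on }[t_0,\tau]. \tag{9}
$$

If $z(\tau)=0$, there is nothing to prove. Otherwise $z\ge z(\tau)>0$ on $[t_0,\tau]$, since $z$ is non-increasing by (9). The function $y=az^{1-\beta}+b$ is then absolutely continuous on that interval, and (9) becomes $\dot y\le-a(1-\beta)y$. Hence

$$
az(\tau)^{1-\beta}+b\le\big(az(t_0)^{1-\beta}+b\big)e^{-a(1-\beta)(\tau-t_0)}. \tag{10}
$$

Solving for $z(\tau)$ gives (A) and (B). ∎

**Remark 1.** Part (A) is the tracking result [1, Theorem 1]. In particular, $\boldsymbol\delta(t)=0$ for

$$
t\ge T:=t_0+\frac{\ln\big(1+\|\boldsymbol\delta(t_0)\|^{1-\beta}\big)}{1-\beta}.
$$

The bound of [1, Theorem 2] is not needed below, but it also follows from (8). For a measurable choice of effective weights with Laplacian $\widetilde L_w$, take $c=\bar\delta$. The weighted form of (5) gives $D\ge\mu\lambda_2(\widetilde L_w)z^2$, so

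$$
\|\boldsymbol\eta(t)\|^2\exp\Big(2\int_{t_0}^t\big(1+\mu\lambda_2(\widetilde L_w(\sigma))\big)\,d\sigma\Big)
$$

is non-increasing.

## IV. Safety and Connectivity Certificates

The certificate compares the planned distances

$$
d_q(t)=\min_{i<j}\|x_{d,i}(t)-x_{d,j}(t)\|,\qquad \ell_{\mathcal H}(t)=\max_{\{i,j\}\in\mathcal E_{\mathcal H}}\|x_{d,i}(t)-x_{d,j}(t)\|
$$

with the envelope

$$
\rho_{\mathcal H}(t)=\min\big\{\sqrt2\,\mathcal R(t),\ \rho_0e^{-\gamma_{\mathcal H}(t-t_0)}\big\},\qquad\rho_0=\sqrt2\,\|\boldsymbol\eta(t_0)\|. \tag{11}
$$

### A. Distance Guarantees

**Theorem 1 (Safety and connectivity; [1, Theorem 3]).** *Let Assumption 1 hold, and suppose that for all $t\ge t_0$,*

$$
d_q(t)>d_{\mathrm{safe}}+\rho_{\mathcal H}(t),\qquad \ell_{\mathcal H}(t)<R_c-\rho_{\mathcal H}(t). \tag{12}
$$

*Then every Filippov solution of (1) satisfies, for all $t\ge t_0$,*

$$
\|x_i-x_j\|>d_{\mathrm{safe}}\quad(i\ne j),\qquad \|x_i-x_j\|<R_c\quad(\{i,j\}\in\mathcal E_{\mathcal H}). \tag{13}
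$$

*Proof.* The times at which (13) fails form a closed subset of $[t_0,\infty)$. Suppose this set is nonempty, and let $\tau\ge t_0$ be its least element. Then (13) holds on the possibly empty interval $[t_0,\tau)$, so both parts of Lemma 1 apply at $\tau$. For $i\ne j$ and any center $c$,

$$
\Big|\,\|x_i-x_j\|-\|x_{d,i}-x_{d,j}\|\,\Big|\le\|\delta_i-\delta_j\|\le\|\delta_i-c\|+\|\delta_j-c\|\le\sqrt2\,z_c. \tag{14}
$$

Taking the better of $c=0$ and $c=\bar\delta$ shows that, at time $\tau$, every distance is within $\rho_{\mathcal H}(\tau)$ of its planned value. By (12), the inequalities (13) hold at $\tau$, a contradiction. ∎

**Remark 2.** The symmetry of $M$ was not used. Lemma 1 and Theorem 1 hold for any real matrix $M$ and any $\mu\ge0$ such that $v^{\mathsf T}Mv\ge\mu\|v\|^2$ for all $v\in\mathbb R^d$.

### B. Choice of the Coupling Gain

The design rule of [1] follows by the same reasoning as in that paper. Let

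$$
s(t)=\min\{d_q(t)-d_{\mathrm{safe}},\ R_c-\ell_{\mathcal H}(t)\},
$$

so that (12) is the condition $\rho_{\mathcal H}(t)<s(t)$.

**Corollary 1 (Gain rule of [1]).** *Under Assumption 1, suppose that $s(t)>0$ for all $t\ge t_0$, that $0<\rho_0<s(t_0)$, and that*

$$
1+\mu\underline w\lambda_2(L_{\mathcal H})>\sup_{t_0<t<T}\frac{\ln(\rho_0/s(t))}{t-t_0}. \tag{15}
$$

*Then (13) holds for every Filippov solution and all $t\ge t_0$.*

*Proof.* On $[t_0,T)$, the initial margin and (15) give $\rho_{\mathcal H}(t)\le\rho_0e^{-\gamma_{\mathcal H}(t-t_0)}<s(t)$. From $T$ onward, $\rho_{\mathcal H}(t)=0<s(t)$. Theorem 1 applies. ∎

## V. Comparison With the Earlier Proof

The certificate is unchanged, so the simulations in [1] apply to it as they stand. The proof is still an energy argument, and Table I lists the steps that it merges or removes.

**Table I.** Steps used to prove the certificate.

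| Step | In [1] | Here |
|---|---|---|
| Energy calculation | Two, for the error dynamics and the projected dynamics | One, (8) |
| Fractional feedback in the disagreement bound | Rewritten as a double sum over all pairs | Nonnegative term by term |
| Coupling | Rayleigh bound for $\widetilde L_w\otimes M$, then spectral comparison of $\widetilde L_w$ with $L_{\mathcal H}$ | Inequality (5) for the fixed graph |
| Integration | One nonlinear comparison and one with a time-varying rate | One with constant coefficients, (10) |
| From errors to distances | Distance lemma for $\boldsymbol\eta$ and a projection bound linking $\boldsymbol\eta$ to $\boldsymbol\delta$ | Inequality (14) for any center |
| Final argument | Initial check, exit time for links, then collisions | One first failure time |

The effective weights have disappeared by (9), before anything is integrated. The proof of Theorem 1 therefore does not require them to be chosen measurably in time, which an integral of $\lambda_2(\widetilde L_w)$ presupposes.

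## VI. Conclusion

This paper reproved the safety and connectivity certificate of [1] under its original hypotheses and with its original envelope. The two branches of that envelope come from the single identity (8). Centering at the origin and keeping the local feedback gives the finite-time branch, while centering at the mean and keeping the coupling gives the exponential branch. As in [1], the conditions are sufficient only, and they concern first-order agents without actuator limits.
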